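# Minimal time for reshaping a droplet by electrowetting near the depinning threshold

Claude

*Autonomous unpublished manuscript*

The Hele-Shaw model of electrowetting on dielectric (EWOD) with contact line pinning is studied in continuous time and without inertia. The control is distributed along the contact line, and its amplitude may exceed the pinning threshold by $\varepsilon$. We determine how long it takes, as $\varepsilon\downarrow0$, to carry a droplet along a nonconstant smooth path of strictly pinned shapes, with exact end points and arbitrary accuracy in $C^1$. The minimal time is of order $1$ if the perimeter has negative derivative along the path, of order $\varepsilon^{-1}$ if the perimeter is constant, and of order $\varepsilon^{-2}$ if it increases somewhere. In the last case we find the exact leading coefficient. It involves the $L^1$ distance of the curvature from the constants and is independent of the bulk friction. The lower bound comes from a refined energy inequality. The upper bound comes from vibrating a contact line whose curvature is laminated on two scales.

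*2020 Mathematics Subject Classification:* Primary 35R35, 93B05, 49J45, 76D27, 76D45.

*Keywords:* Electrowetting on dielectric, contact line pinning, minimal time, relaxation, barycenter matching, shape matching.

## 1. Introduction

This paper concerns the time that an EWOD device needs to move or deform a droplet when the available voltage barely overcomes pinning. The droplet occupies a planar domain $\Omega(t)$. Its boundary $\Gamma(t)$, the contact line, has outer normal $\boldsymbol\nu$, curvature $\kappa$ and normal velocity $V=\mathbf u\cdot\boldsymbol\nu$. We use the model of [15, 16] in the form

$$\beta\mathbf u+\nabla p=0\quad\text{in }\Omega(t),\tag{1.1a}$$
$$\operatorname{div}\mathbf u=0\quad\text{in }\Omega(t),\tag{1.1b}$$
$$p=\kappa+E+\lambda+DV\quad\text{on }\Gamma(t),\tag{1.1c}$$
$$\lambda\in P\operatorname{Sign}(V)\quad\text{on }\Gamma(t).\tag{1.1d}$$

Here $\mathbf u$ is the velocity, $p$ the pressure, $\lambda$ the pinning force, and $\operatorname{Sign}(0)=[-1,1]$. The constants $\beta,D,P>0$ measure bulk friction, contact line friction and pinning. This is the state system of Antil, Hintermüller, Nochetto, Surowiec and Wegner [2], in continuous time and with their small inertial coefficient $\alpha$ set to zero.

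As in the theoretical part of [2], the control $E$ is a function on the current contact line, subject to box constraints. Adding a constant to $E$ only shifts $p$, so we may write the constraints as

$$|E|\le P+\varepsilon.\tag{1.2}$$

For $\varepsilon\le0$ a circular droplet cannot move at all.

In [2] the control is optimized one time step at a time, with the aim of matching a barycenter or an ideal shape. We ask how long a horizon these tasks require, whatever the strategy, when $\varepsilon>0$ is small. The difficulty is visible in (1.1c) and (1.1d), which imply

$$V>0\ \Rightarrow\ \kappa<p+\varepsilon,\qquad V<0\ \Rightarrow\ \kappa>p-\varepsilon .$$

In a slow motion the pressure is nearly constant. Up to a small error, liquid can then only pass from places of high curvature to places of low curvature. Even the slow translation of an ellipse violates this rule.

We show that this pointwise restriction reduces to a condition on the perimeter $L$ once arbitrarily small $C^1$ deviations are allowed. Let $(\Omega_\sigma)_{0\le\sigma\le1}$ be a smooth path of simply connected shapes of equal area with $\max\kappa-\min\kappa<2P$. Such shapes remain at rest when the voltage is off. Let $\mathcal T_\varepsilon$ be the least time in which the path can be tracked with arbitrary accuracy in $C^1$. Our main result, Theorem 2.2, states that

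$$\lim_{\varepsilon\downarrow0}\varepsilon^2\,\mathcal T_\varepsilon=4D\int_0^1\frac{(dL/d\sigma)_+}{\Lambda(\Omega_\sigma)}\,d\sigma,\qquad \Lambda(\Omega):=L-\frac1{2P}\min_{q\in\mathbb R}\int_\Gamma|\kappa-q| .\tag{1.3}$$

For a nonconstant path, $\mathcal T_\varepsilon$ is of order $\varepsilon^{-1}$ if $dL/d\sigma\equiv0$, and of order $1$ if $dL/d\sigma<0$.

The formula has a mechanical meaning. A unit length of contact line can feed power at most $\varepsilon^2/(4D)$ into the surface energy, and it can do so only where its curvature nearly equals the pressure. The quantity $\Lambda$ is the greatest length that can be given one common curvature by wrinkles which pinning and control are able to hold.

To the best of our knowledge, neither controllability nor minimal time has been studied for (1.1). The analysis in [2] concerns stationarity conditions for a single time step; see [9] for related variational inequalities. Optimal control of droplet shapes is treated in [5, 11], and of volume-preserving curvature flow in [12]. Controllability is known for a two-dimensional reduced model of a droplet in a channel [1] and, in the approximate sense, for a linearized two-fluid system with surface tension [8]. These last two models have no pinning threshold. The closest minimal time problems that we know are those for moving sets surveyed by Bressan [6]. There too the control acts on arcs of equal curvature, but it is limited by an integral constraint and there is no surface tension.

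We use three classical ideas: convexification of velocities by fast switching, due to Filippov and Ważewski [3]; Clarke's generalized directional derivative [7]; and one-dimensional convex integration [10].

The paper is organized as follows. Section 2 fixes the setting and states the main theorem. Lower bounds are proved in Section 3 and upper bounds in Section 4. Section 5 treats barycenter and shape matching without a prescribed path. An elliptic estimate is deferred to the Appendix.

## 2. Mathematical framework

### 2.1 Motions and tracking times

A *shape* is a bounded domain of fixed area $A$ whose boundary is a smooth Jordan curve. A *motion* is a continuous, piecewise smooth family of shapes $\Omega(t)$, $0\le t\le T$, such that (1.1) and (1.2) hold with some $E(t),\lambda(t)\in L^\infty(\Gamma(t))$ at all but finitely many times. The shape and the control determine $V$, because (1.1d) is monotone and $D>0$. All minimal times below are infima over motions.

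A shape is at rest under $E=0$ exactly when $\operatorname{osc}\kappa:=\max\kappa-\min\kappa\le2P$. We call it *strictly pinned* if this inequality is strict. In that case

$$\tfrac12L<\Big(1-\frac{\operatorname{osc}\kappa}{4P}\Big)L\le\Lambda\le L.\tag{2.1}$$

A *strictly pinned path* is a family $(\Omega_\sigma)_{0\le\sigma\le1}$ of strictly pinned shapes, parametrized by embeddings $X_\sigma:\mathbb R/\mathbb Z\to\mathbb R^2$ that depend smoothly on $\sigma$. We write $W_\sigma$ for its normal velocity, $L_\sigma$ for its perimeter, and $L'_\sigma=dL_\sigma/d\sigma=\int\kappa W_\sigma$.

**DEFINITION 2.1 (Tracking time)** A shape is *$\rho$-close* to $\Omega_\sigma$ if its boundary has a parametrization $X$ with $\|X-X_\sigma\|_{C^1}\le\rho$. A motion *$\rho$-tracks* the path if $\Omega(0)=\Omega_0$, $\Omega(T)=\Omega_1$, and $\Omega(t)$ is $\rho$-close to $\Omega_{\sigma(t)}$ for some continuous nondecreasing surjection $\sigma:[0,T]\to[0,1]$. Let $T^\rho_\varepsilon$ be the infimum of the durations of such motions, and put $\mathcal T_\varepsilon:=\sup_{\rho>0}T_\varepsilon^\rho$.

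**Theorem 2.2** *For every strictly pinned path, $\mathcal T_\varepsilon$ is finite for all $\varepsilon>0$, and the following holds.*

*(i) We have*
$$\lim_{\varepsilon\downarrow0}\varepsilon^2\mathcal T_\varepsilon=\lim_{\rho\downarrow0}\,\liminf_{\varepsilon\downarrow0}\varepsilon^2T^\rho_\varepsilon=4D\int_0^1\frac{(L'_\sigma)_+}{\Lambda(\Omega_\sigma)}\,d\sigma .$$

*(ii) If the path is nonconstant and $L'_\sigma\le0$ for all $\sigma$, then there are $c,C>0$ such that, for small $\varepsilon$,*
$$\frac{c}{\varepsilon+L_0-L_1}\le\mathcal T_\varepsilon\le C\int_0^1\frac{d\sigma}{\varepsilon+|L'_\sigma|}.$$

In Sections 2–4 the path is fixed and $0<\varepsilon\le1$. Constants $c,C$ depend only on the path and on $\beta,D,P$. Further dependence is shown by a subscript.

### 2.2 Local coordinates

Fix $\sigma$ and parametrize $\partial\Omega_\sigma$ by arc length, $s\mapsto x(s)$, with $s\in\mathbb T:=\mathbb R/L_\sigma\mathbb Z$. For small $m$ put

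$$\Psi(s,m):=x(s)+\varrho\,\boldsymbol\nu(s),\qquad\text{where}\quad\varrho+\tfrac12\kappa(s)\varrho^2=m .$$

This chart preserves area. Let $\mathbb X$ be the space of smooth functions on $\mathbb T$ with zero integral, and let

$$\mathcal B:=\{h\in\mathbb X:\|h\|_{C^1}<r\},\qquad 0<r\le r_0 .$$

Here $r_0$ is small and independent of $\sigma$. No constant below depends on $r$.

For $h\in\mathcal B$, the curve $s\mapsto\Psi(s,h(s))$ bounds a shape $\Omega[h]$. Its length element and curvature are

$$g_h=g(s,h,h')\in[\tfrac12,2],\qquad\kappa[h]=-a(s,h,h')\,h''+a_0(s,h,h').\tag{2.2}$$

The functions $g$, $a>0$ and $a_0$ are smooth, and at $h=0$ they equal $1$, $1$ and $\kappa$. If $\partial_th=v$, then $V=v/g_h$. For small $\rho$, every shape $\rho$-close to $\Omega_\sigma$ has the form $\Omega[h]$ with $\|h\|_{C^1}\le C\rho$.

Let $v\in L^\infty(\mathbb T)$ have zero integral. Let $\varphi$ be harmonic in $\Omega[h]$ with normal derivative $v/g_h$, and denote by $N_hv$ its trace, normalized to have zero integral over $\mathbb T$. Proposition A.1 shows that

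$$\|N_hv\|_\infty\le C_N\|v\|_\infty,\tag{2.3}$$
$$h_n\to h\text{ in }C^1,\quad v_n\overset*\rightharpoonup v\text{ in }L^\infty\quad\Longrightarrow\quad\|N_{h_n}v_n-N_hv\|_\infty\to0.\tag{2.4}$$

We write $v_\pm:=\max(\pm v,0)$.

**DEFINITION 2.3 (Admissible velocities)** A velocity $v\in\mathbb X$ is *strictly admissible* at $h\in\mathcal B$, with pressure level $q\in\mathbb R$, if $f:=q-\kappa[h]-Dv/g_h-\beta N_hv$ satisfies

$$|f|<2P+\varepsilon\text{ on }\mathbb T,\qquad f>-\varepsilon\text{ on }\operatorname{supp}v_+,\qquad f<\varepsilon\text{ on }\operatorname{supp}v_- .$$

Such a velocity is produced by a control satisfying (1.2). Indeed, take $\mathbf u=\nabla\varphi$ and $p=q-\beta\varphi$. Let $\lambda=P\operatorname{sign}v$ where $v\ne0$, let $\lambda$ be the projection of $f$ onto $[-P,P]$ elsewhere, and put $E=f-\lambda$. For fixed $v$, strict admissibility is an open condition on $h$ in $C^2$.

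## 3. Lower bounds via the energy balance

Consider a motion with perimeter $L(t)$, and put $f:=E+\lambda$. By (1.1d) and (1.2), we have $|f|\le2P+\varepsilon$ and $-fV\le\varepsilon|V|$. Since $\dot L=\int_\Gamma\kappa V$ and $\int_\Gamma pV=-\beta\int_\Omega|\mathbf u|^2$, equation (1.1c) gives

$$\dot L+D\int_\Gamma V^2+\beta\int_\Omega|\mathbf u|^2=-\int_\Gamma fV\le\varepsilon\int_\Gamma|V| .\tag{3.1}$$

**Lemma 3.1** *Every motion satisfies*
$$L(t)\le L(0)\,e^{\varepsilon^2t/(4D)}.\tag{3.2}$$
*If $L(t)\le\bar L$ on $[0,T]$, and $|\Omega(t)\,\triangle\,\Omega(0)|\ge d>0$ for some $t$, then*
$$T\ge\frac{Dd^2}{\bar L\,\big(\varepsilon d+(L(0)-L(T))_+\big)}.\tag{3.3}$$

*Proof.* The first claim follows from (3.1) and $\varepsilon|V|-DV^2\le\varepsilon^2/(4D)$. For the second, the swept area $S=\int_0^T\!\int_\Gamma|V|$ is at least $d$. The Cauchy–Schwarz inequality and (3.1) give
$$DS^2\le\bar LT\big(\varepsilon S+(L(0)-L(T))_+\big).$$
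The resulting lower bound for $T$ is increasing in $S$. □

The next estimate replaces the full length $L$, which was used for (3.2), by $\Lambda$.

**Proposition 3.2 (Refined energy inequality)** *Let $\rho$ be small. At any time at which a motion is $\rho$-close to some $\Omega_\sigma$ and $\dot L\ge0$, we have*
$$\dot L\le\frac{\varepsilon^2}{4D}\big(\Lambda(\Omega(t))+C\varepsilon\big).$$

*Proof.* Let $G:=\{fV<0\}\subset\Gamma$. On $G$ we have $|f|\le\varepsilon$, and (3.1) yields
$$\dot L\le\int_G(\varepsilon|V|-DV^2)\le\frac{\varepsilon^2}{4D}|G| .$$
Since $\dot L\ge0$, it also yields $\|V\|_{L^2(\Gamma)}+\|\nabla p\|_{L^2(\Omega)}\le C\varepsilon$. The trace and Poincaré inequalities hold uniformly for these shapes, by Proposition A.1. Hence $\|p-q\|_{L^1(\Gamma)}\le C\varepsilon$ for some constant $q$. From $\kappa-q=-f+(p-q)-DV$ we obtain
$$\int_G|\kappa-q|\le C\varepsilon,\qquad\int_{\Gamma\setminus G}|\kappa-q|\le2P\,(L-|G|)+C\varepsilon.\tag{3.4}$$
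Adding these inequalities gives $|G|\le\Lambda+C\varepsilon$. □

*Proof of the lower bounds in Theorem 2.2.* The bound in (ii) follows from (3.3), since $d$ and $\bar L$ can be chosen uniformly for small $\rho$.

For (i), we first check that $\Lambda$ is upper semicontinuous in $C^1$. If $X$ has tangent angle $\Theta$, then
$$\int_\Gamma|\kappa-q|=\int_0^1\big|\Theta'-q|X'|\big| .$$
Under $C^1$ convergence, $\Theta$ and $|X'|$ converge uniformly. The integral is therefore jointly lower semicontinuous in $(X,q)$. It dominates $|2\pi-qL|$, so its minimum over $q$ is lower semicontinuous too.

Fix $\eta>0$ and a partition $0=\sigma_0<\dots<\sigma_n=1$. Let $\Lambda_i$ be the maximum of the continuous function $\Lambda(\Omega_\sigma)$ on $[\sigma_{i-1},\sigma_i]$. By semicontinuity, compactness and Proposition 3.2, for small $\rho$ and $\varepsilon$ every $\rho$-tracking motion satisfies
$$\dot L\le\frac{\varepsilon^2}{4D}(\Lambda_i+\eta)\quad\text{while }\sigma(t)\in[\sigma_{i-1},\sigma_i].$$
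As $|L(t)-L_{\sigma(t)}|\le\rho$, it follows that
$$\varepsilon^2T^\rho_\varepsilon\ge4D\sum_{i=1}^n\frac{(L_{\sigma_i}-L_{\sigma_{i-1}}-2\rho)_+}{\Lambda_i+\eta}.$$
Let $\varepsilon$, $\rho$ and $\eta$ tend to zero in this order, and then refine the partition. □

**REMARK 3.3** The curvature cannot be tracked at the same cost. Suppose that $L'_\sigma>0$ on a closed parameter interval, and that all level sets of the curvature have measure zero there. If the curvature of the motion is also within $\rho$ of that of the path in $L^1$, the first inequality in (3.4) forces $|G|\to0$ uniformly as $\varepsilon,\rho\to0$. Then $\varepsilon^2T\to\infty$.

## 4. Upper bounds via lamination

We work in the chart at $\Omega_\sigma$. All integrals are over $\mathbb T$, unless stated otherwise.

### 4.1 The local rate

For $h,\tilde h\in\mathcal B$, let $T(h,\tilde h)$ be the infimum of the durations of motions from $\Omega[h]$ to $\Omega[\tilde h]$ that stay in $\mathcal B$. It satisfies the triangle inequality. For $v\in\mathbb X$ define

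$$R(h,v):=\limsup_{\tilde h\to h\text{ in }C^2,\ \tau\downarrow0}\frac{T(\tilde h,\tilde h+\tau v)}{\tau}\in[0,\infty].$$

**Lemma 4.1** *Let $h\in\mathcal B$ and $v\in\mathbb X$.*

*(a) $R(h,\cdot)$ is subadditive and positively homogeneous.*

*(b) If $h+v\in\mathcal B$, then $T(h,h+v)\le\sup_{0\le t\le1}R(h+tv,v)$.*

*(c) If $v$ is strictly admissible at $h$, then $R(h,v)\le1$.*

*(d) Suppose that $|\kappa[h]-q|\le2P$ on $\mathbb T$, that $\kappa[h]\le q+\varepsilon/2$ on $\operatorname{supp}v_+$, and that $\kappa[h]\ge q-\varepsilon/2$ on $\operatorname{supp}v_-$. Then $R(h,v)\le C\varepsilon^{-1}\|v\|_\infty$.*

*Proof.* Part (a) follows from the triangle inequality and a rescaling of $\tau$.

For (b), let $M$ exceed the supremum. Each $t\in[0,1]$ has a neighborhood in which $T(h+t_1v,h+t_2v)\le M(t_2-t_1)$ whenever $t_1<t_2$. Sum over a sufficiently fine partition.

Part (c) holds because strict admissibility is open in $h$, so that $t\mapsto\Omega[\tilde h+tv]$ is a motion for $\tilde h$ near $h$ and small $t$.

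For (d), scale $v\neq0$ so that $(2D+\beta C_N)\|v\|_\infty=\varepsilon/4$, and apply (c). □

Liquid can be carried from low to high curvature by a relay of small transfers, each at its own pressure level. This is slow, and we will use it only for very small displacements.

**Lemma 4.2 (Relay)** *Let $J$ be a compact interval such that $\kappa[h]\in J$ on $\operatorname{supp}v$, and $|\kappa[h]-q|\le2P$ on $\mathbb T$ for all $q\in J$. If $|\kappa[h]'|\le K$ with $K\ge1$, then*
$$R(h,v)\le CK\varepsilon^{-3}\|v\|_\infty .$$

*Proof.* Assume $v\ne0$, and intersect $J$ with the range of $\kappa[h]$. Then $|J|\le2P$. Divide $J$ by points $q_0\le\dots\le q_n$, including its end points, with steps at most $\varepsilon/4$ and $n\le C/\varepsilon$.

Choose a smooth function $M$ with $|v|\le M\le\|v\|_\infty$, supported where $\operatorname{dist}(\kappa[h],J)\le\varepsilon/2$. The set $\{|\kappa[h]-q_i|\le\varepsilon/4\}$ contains an arc of length $c\varepsilon/K$. It therefore supports a smooth $z_i\ge0$ with
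$$\int z_i=\int M,\qquad \|z_i\|_\infty\le CK\varepsilon^{-1}\|v\|_\infty .$$
Now write
$$v=(z_0-M)+\sum_{i=1}^n(z_i-z_{i-1})+(v+M-z_n).$$
Each term lies in $\mathbb X$ and satisfies the hypothesis of Lemma 4.1(d), at the level $q_0$, $q_i$ or $q_n$ respectively. Subadditivity concludes the proof. □

### 4.2 Laminates

Let $F(s,y)$ be smooth and $1$-periodic in $y$. For $\ell=L_\sigma/n$ with $n\in\mathbb N$, put $F^\ell(s):=F(s,s/\ell)$. Then $F^\ell\overset*\rightharpoonup\int_0^1F(\cdot,y)\,dy$ as $\ell\to0$.

Fix $h\in\mathcal B$, and let $k(s,y)$ be such a function, with mean $\kappa[h](s)$. Its *corrector* $\phi$ is the periodic solution, with zero mean in $y$, of
$$-a(s,h,h')\,\partial_y^2\phi=k-\kappa[h].$$
We have $\ell^2\phi^\ell\to0$ in $C^1$ and $(\ell^2\phi^\ell)''=(\partial^2_y\phi)^\ell+O(\ell)$. By (2.2),

$$\kappa[\tilde h+t\ell^2\phi^\ell]=(1-t)\,\kappa[h]+t\,k^\ell+o(1)\tag{4.1}$$

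as $\ell\to0$ and $\tilde h\to h$ in $C^2$, uniformly in $s$ and $t\in[0,1]$. This formula does not require zero integrals. If $\tilde h$ stays bounded in $C^3$, the derivative of the left side is $O(1/\ell)$.

Our laminates are built from the following functions. Given a smooth fraction $\theta(s)$ and $\iota>0$, let $\chi_c(s,\cdot)$ be the periodic indicator function of $[-c,\theta(s)+c]$, convolved with a mollifier supported in $[-\iota,\iota]$. Where $0<\theta+2c<1$, this function is smooth in $(s,y)$, takes values in $[0,1]$, and has mean $\theta+2c$.

### 4.3 An effective energy inequality

The next result is the main step. It shows that a single integral inequality, similar to (3.1), can replace the pointwise conditions of Definition 2.3.

**Proposition 4.3** *Put $C_0:=3D+12\beta C_N$. For each $\delta>0$ there is $c_\delta>0$ with the following property. Let $h\in\mathcal B$, $v\in\mathbb X$ and $w:=\|v/g_h\|_\infty$, with $\varepsilon+w<c_\delta$. Suppose that $q_0<q_1$ and $\vartheta\in(0,1]$ satisfy*
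$$q_1-q_0\le2P-\delta,\qquad|\kappa[h]-q_j|\le2P-\delta\ \text{ on }\mathbb T\quad(j=0,1),\tag{4.2}$$
$$q_0+\delta\le\kappa[h]\le q_0+\vartheta(q_1-q_0)-\delta\quad\text{on }\operatorname{supp}v.\tag{4.3}$$
*If*
$$\int\kappa[h]\,v<\Big(\varepsilon-(D+C_0\sqrt\vartheta)\,w-2\beta\|N_hv\|_\infty\Big)\int|v|,\tag{4.4}$$
*then $R(h,v)\le1$.*

*Proof.* We make the curvature alternate between two values close to $q_0$ and $q_1$, and move the two phases in turn. In this proof we write $\kappa=\kappa[h]$.

*Step 1: Reduction.* We may assume that $v_+$ and $v_-$ are smooth and have disjoint supports. Indeed, let $\Xi\ge0$ be a smooth uniform approximation of the positive part that vanishes near $(-\infty,0]$. Then $\Xi(v)-c\,\Xi(-v)$ has this property, and it lies in $\mathbb X$ for some $c$ close to $1$. It is uniformly close to $v$, is supported in $\operatorname{supp}v$, and still satisfies the hypotheses. By Lemma 4.2 with $J=[q_0,q_1]$, the rate of the difference tends to zero.

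*Step 2: The laminate.* Put
$$\tau_1:=\tfrac12\sqrt\vartheta,\qquad\tau_0:=1-\tau_1,\qquad b_0:=2\beta\|N_hv\|_\infty+12\beta C_N\sqrt\vartheta\,w .$$
By (4.4), there is $b\in(b_0,b_0+w)$ with
$$\int\kappa v<\big(\varepsilon-b-D(1+3\sqrt\vartheta)w\big)\int|v|.\tag{4.5}$$
Conditions (4.2) and (4.3) imply $\vartheta\ge\delta/P$. We can thus choose $c_\delta$ so that $\varepsilon+b+Dw/\tau_j\le\delta/4$ for $j=0,1$.

Let $e:\mathbb T\to[-1,1]$ be smooth and equal to $\pm1$ on $\operatorname{supp}v_\pm$. Define
$$\gamma_j:=\varepsilon-b-\frac{Dw}{\tau_j},\qquad k_j:=q_j+\gamma_je,\qquad\theta:=\frac{\kappa-k_0}{k_1-k_0}.$$
Let $\psi$ be a smooth cutoff, equal to $1$ on $\operatorname{supp}v$ and supported where (4.3) holds with $\delta/2$ in place of $\delta$. Since $|\gamma_j|\le\delta/4$, we have $0<\theta<\vartheta$ on $\operatorname{supp}\psi$. On this set,
$$\frac{1-\theta}{\tau_0}+\frac\theta{\tau_1}\le1+3\sqrt\vartheta .$$
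Multiply $\kappa=(1-\theta)k_0+\theta k_1$ by $v$ and integrate. Using $\int v=0$, $ev=|v|$ and (4.5), we find
$$(q_1-q_0)\int\theta v=\int\kappa v-\int\big((1-\theta)\gamma_0+\theta\gamma_1\big)|v|<0 .$$
So the phase of high curvature loses liquid in total, which is the permitted direction.

Choose $\iota>0$ so small that $4\iota<\theta<\vartheta-4\iota$ on $\operatorname{supp}\psi$ and $\int(\theta v+4\iota|v|)<0$. Set
$$k:=\kappa+\psi\,(k_1-k_0)(\chi_0-\theta),\qquad\chi_\pm:=\chi_{\pm2\iota}.$$
Then $k$ has mean $\kappa$, and $k_0\le k\le k_1$ on $\operatorname{supp}\psi$. For $s\in\operatorname{supp}v$, we have $k=k_1$ on the support of $\chi_-$ and $k=k_0$ on the support of $1-\chi_+$. Everywhere,
$$|k-q_j|\le2P-\tfrac34\delta.\tag{4.6}$$
Let $\phi$ be the corrector of $k$. Put $\omega_\ell:=\ell^2(\phi^\ell-c_\ell\psi)$, with bounded constants $c_\ell$ chosen so that $\omega_\ell\in\mathbb X$.

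*Step 3: Splitting the velocity.* Let
$$U_\ell:=\big(\chi_+^\ell+\mu_\ell(1-\chi_+^\ell)\big)v_+-\chi_-^\ell v_-,$$
where $\mu_\ell$ is determined by $\int U_\ell=0$. As $\ell\to0$,
$$\mu_\ell\to\mu:=\frac{-\int(\theta v+4\iota|v|)}{\int(1-\theta-4\iota)v_+}>0 .$$
We have $\mu_\ell\le1$, because the value $1$ would give $\int U_\ell=\int(1-\chi_-^\ell)v_-\ge0$. The formula for $\mu$ gives $\mu(1-\vartheta)\le\vartheta$, and so $\mu\le2\vartheta$. Hence the weak-$*$ limit $\bar U$ of $U_\ell$ satisfies
$$|\bar U|\le3\vartheta|v|\le6\vartheta w.\tag{4.7}$$

Put $v_1:=U_\ell/\tau_1$ and $v_0:=(v-U_\ell)/\tau_0$. For small $\ell$, these functions lie in $\mathbb X$, have the sign of $v$ or vanish, and satisfy
$$v=\tau_0v_0+\tau_1v_1,\qquad|v_j|\le|v|/\tau_j .$$
By Step 2, $k^\ell=k_1$ on $\operatorname{supp}(v_1)_-$ and $k^\ell=k_0$ on $\operatorname{supp}(v_0)_+$. Together with $k_0\le k^\ell\le k_1$, this shows for both $j$ that
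$$k^\ell\le q_j+\gamma_j\text{ on }\operatorname{supp}(v_j)_+,\qquad k^\ell\ge q_j-\gamma_j\text{ on }\operatorname{supp}(v_j)_-.\tag{4.8}$$

*Step 4: The motion.* Consider $\hat h=\tilde h+\omega_\ell+tv$ with $0\le t\le\tau$, and let $(\tilde h,\tau,\ell)\to(h,0,0)$. By (4.1), (2.3), (2.4) and (4.7),
$$\kappa[\hat h]=k^\ell+o(1),\qquad\big|Dv_j/g_{\hat h}+\beta N_{\hat h}v_j\big|\le\frac{Dw}{\tau_j}+b_0+o(1).$$
Let $f$ be as in Definition 2.3, for $v_j$ at $\hat h$ with level $q_j$. By (4.8),
$$\pm f\ge-\varepsilon+(b-b_0)-o(1)\quad\text{on }\operatorname{supp}(v_j)_\pm .$$
By (4.6), $|f|\le2P-\delta/2+o(1)$. So there is a neighborhood of $(h,0,0)$ in which both $v_j$ are strictly admissible at $\hat h$. In it, Lemma 4.1 gives $R(\hat h,v)\le\tau_0+\tau_1=1$ and
$$T(\tilde h+\omega_\ell,\ \tilde h+\omega_\ell+\tau v)\le\tau .$$

It remains to add $\omega_\ell$ to $\tilde h$ and to remove it at the end. By (4.1) and (4.6), after shrinking the neighborhood, Lemma 4.2 applies along both segments with $J=[q_0-\delta/3,q_1+\delta/3]$. For fixed $\tilde h$ and $\tau$, we have $K=O(1/\ell)$ and $\|\omega_\ell\|_\infty=O(\ell^2)$. These two segments therefore take time $O(\ell)$. Letting $\ell\to0$ gives $T(\tilde h,\tilde h+\tau v)\le\tau$. □

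From now on $\kappa=\kappa[0]$ is again the curvature of $\Omega_\sigma$.

**Corollary 4.4** *Let $\varepsilon$ be small. If $v\in\mathbb X$, $\|v\|_\infty\le1$ and $\int\kappa v\le0$, then*
$$R(0,v)\le\frac{C}{\varepsilon+|\int\kappa v|}.$$

*Proof.* Assume $v\neq0$. Choose $\delta$ with $\operatorname{osc}\kappa\le2P-3\delta$ along the path. Then (4.2) and (4.3) hold at $h=0$ with $q_0=\min\kappa-\delta$, $q_1=\max\kappa+\delta$ and $\vartheta=1$. Condition (4.4) holds for $tv$ as soon as
$$0<(D+C_0+2\beta C_N)\,t<\varepsilon+\frac1{L_\sigma}\Big|\int\kappa v\Big| .$$
Take $t=c\,(\varepsilon+|\int\kappa v|)$ with $c$ small. □

### 4.4 Increasing the perimeter at the optimal rate

Inequality (4.4) is nearly sharp when $\vartheta$ is small, that is, when the moving part of the contact line has nearly constant curvature. We use a second, coarser laminate to create such a part with length close to $\Lambda$. We then make that part vibrate at the speed $\varepsilon/(2D)$, which maximizes $\varepsilon|V|-DV^2$.

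**Proposition 4.5** *For every small $\eta>0$ there is $\varepsilon_\eta>0$ such that, for all $\varepsilon<\varepsilon_\eta$ and all $\sigma$,*
$$\varepsilon^2R(0,W_\sigma)\le\frac{4D\,(L'_\sigma)_+}{\Lambda(\Omega_\sigma)}+C\eta .$$

*Proof.* Assume that $\operatorname{osc}\kappa\le2P-4\eta$ along the path, and omit the index $\sigma$.

*Step 1: Localization.* We claim that for every $q$ in the range of $\kappa$ there is $\xi\in\mathbb X$ with
$$\operatorname{supp}\xi\subset\{|\kappa-q|<\eta^3/2\},\qquad\int\kappa\xi=L',\qquad\|\xi\|_\infty\le C_\eta .$$
The set of such pairs $(\sigma,q)$ is compact, so it suffices to argue near one pair.

If the shape there is a disc, take $\xi=W$. Otherwise, $\kappa$ takes two different values within $\eta^3/4$ of $q$. Let $\xi_0$ be the difference of two narrow bumps of unit integral, placed where these values are taken. Then $\int\kappa\xi_0$ stays away from zero for nearby pairs, and a bounded multiple of $\xi_0$ has the required properties.

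We now let $q$ minimize $\int|\kappa-q|$; it lies in the range of $\kappa$. Corollary 4.4 gives $R(0,W-\xi)\le C_\eta/\varepsilon$. It therefore suffices to estimate $R(0,\xi)$.

*Step 2: The coarse laminate.* Let $\psi$ be a smooth cutoff, equal to $1$ on $\{|\kappa-q|\ge\eta^3\}$ and supported in $\{|\kappa-q|>\eta^3/2\}$. With $\iota=\eta$, put
$$H:=2P-3\eta,\qquad e:=\operatorname{sign}(\kappa-q),\qquad\theta:=\frac{|\kappa-q|}H,\qquad k:=\kappa+\psi eH(\chi_0-\theta).$$
The function $k$ is smooth, has mean $\kappa$, and satisfies
$$k-q=e\,\big((1-\psi)|\kappa-q|+\psi H\chi_0\big).$$
Thus $|k-q|\le H$, and $k-q$ has the sign of $\kappa-q$ or vanishes. The open set $Z_\ell:=\{|k^\ell-q|<\eta^3\}$ contains every point where $\psi=0$ or $\chi_0^\ell=0$. In particular it contains $\operatorname{supp}\xi$, and for small $\ell$,
$$|Z_\ell|\ge L-\int(\theta+2\eta)-O(\ell)\ge\Lambda-C\eta.\tag{4.9}$$

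The corrector of $k$ satisfies $|\phi|\le H\psi$. Let $z$ be a smooth function of unit integral, supported where $|\kappa-q|<\min(\varepsilon/4,\eta^3/2)$. Define
$$\omega^\pm_\ell:=\ell^2\big(\pm\phi^\ell-eH\psi+c^\pm_\ell z\big),$$
with bounded constants $c_\ell^\pm$ chosen so that $\omega_\ell^\pm\in\mathbb X$. Outside $\operatorname{supp}z$, both functions have the sign of $q-\kappa$ or vanish.

We go from $\tilde h$ to $\tilde h+\tau\xi$ along four segments, with the successive increments
$$\omega_\ell^+,\qquad\tau\xi,\qquad\omega_\ell^-,\qquad-(\omega_\ell^++\omega_\ell^-).$$
In what follows $\varepsilon$ is fixed, and $(\tilde h,\tau,\ell)$ lies in a sufficiently small neighborhood of $(0,0,0)$.

On the first and third segments, the curvature is a convex combination of $\kappa$ and $k^\ell$ up to $o(1)$, by (4.1). The sign properties above show that Lemma 4.1(d) applies at the level $q$. On the fourth segment, the increment is $O(\ell^2)$ in $C^3$ and the curvature is $\kappa+o(1)$. So Lemma 4.2 applies, with $J$ the range of the curvature. For fixed $\tilde h$ and $\tau$, these three segments take time $O(\ell^2)$.

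*Step 3: Vibration.* Let $\hat h$ be a point of the second segment. Then $g_{\hat h}=1+o(1)$ and $\kappa[\hat h]=k^\ell+o(1)$. Since $k=\kappa$ on $\operatorname{supp}\xi$, we have $\int\kappa[\hat h]\xi\le(L')_++\eta$. Moreover, (4.2) and (4.3) hold at $\hat h$ for every velocity supported in $Z_\ell$, with
$$\delta=\eta^3,\qquad q_0=q-3\eta^3,\qquad q_1=q_0+\eta,\qquad\vartheta=6\eta^2 .$$

Take a smooth cutoff $\psi_1$ supported in $Z_\ell$, with $\int\psi_1\ge|Z_\ell|-\eta$. Take a smooth $1$-periodic function $\Pi$ of zero mean, with $|\Pi|\le1$ and $\int_0^1|\Pi|\ge1-\eta$. Put
$$\zeta_n(s):=\frac\varepsilon{2D}\,\psi_1(s)\big(\Pi(ns/L)-c_n\big),$$
where $c_n\to0$ is chosen so that $\zeta_n\in\mathbb X$. Then $\zeta_n\overset*\rightharpoonup0$. Hence $\int\kappa[\hat h]\zeta_n\to0$, and $\|N_{\hat h}\zeta_n\|_\infty\to0$ by (2.4).

For $0<m\le L/(4D\eta)$, consider $v=\varepsilon^2m\,\xi\pm\zeta_n$ with either sign. Its first term is bounded by $C_\eta\varepsilon^2$. For $\varepsilon<\varepsilon_\eta$ and $n$ large, (4.9) therefore gives
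$$\|v/g_{\hat h}\|_\infty\le\frac{\varepsilon}{2D}(1+\eta),\qquad\|N_{\hat h}v\|_\infty\le\eta\varepsilon,\qquad\int|v|\ge\frac\varepsilon{2D}(\Lambda-C\eta).$$
So the right side of (4.4) is at least $\varepsilon^2(\Lambda-C_1\eta)/(4D)$, where $C_1>0$ does not depend on $m$ or $\eta$. Choose
$$m:=\frac{\Lambda-2C_1\eta}{4D\,((L')_++\eta)} .$$
The left side of (4.4) is then at most $\varepsilon^2(\Lambda-2C_1\eta)/(4D)+o(1)$ as $n\to\infty$. After decreasing $\varepsilon_\eta$ to meet the smallness condition, Proposition 4.3 gives $R(\hat h,v)\le1$ for both signs. Averaging the two velocities yields $R(\hat h,\xi)\le1/(\varepsilon^2m)$.

By Lemma 4.1(b), the second segment takes time at most $\tau/(\varepsilon^2m)$. Letting $\ell\to0$, we conclude that
$$\varepsilon^2R(0,\xi)\le\frac1m\le\frac{4D\,(L')_+}{\Lambda}+C\eta .$$
The restrictions on $\varepsilon_\eta$ involved only $\eta$, $C_\eta$ and $c_{\eta^3}$, so they are uniform in $\sigma$. □

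### 4.5 Following the path

*Proof of the upper bounds in Theorem 2.2.* Suppose that $R(0,W_\sigma)\le F(\sigma)$ for all $\sigma$ and all chart radii $r$, with $F$ continuous. We claim that $\mathcal T_\varepsilon\le\int_0^1F\,d\sigma$.

In the chart at a parameter $\sigma^*$, the path is locally a smooth curve $h(\sigma)$ with $h(\sigma^*)=0$ and $\partial_\sigma h(\sigma^*)=W_{\sigma^*}$. Let $\sigma<\sigma'$ tend to $\sigma^*$. Then
$$h(\sigma')-h(\sigma)=(\sigma'-\sigma)\big(W_{\sigma^*}+o(1)\big)\quad\text{in }C^3 .$$
Apply the definition of $R$ to the main term and Lemma 4.2 to the remainder. This gives
$$T(h(\sigma),h(\sigma'))\le(\sigma'-\sigma)\big(F(\sigma^*)+o(1)\big).$$
By compactness, we may concatenate such motions over a fine partition of $[0,1]$, with total duration at most $\int_0^1F$ plus an arbitrarily small amount. We may give each piece positive duration, because a strictly pinned shape can be held at rest. For $r$ small and the partition fine, the resulting motion $\rho$-tracks the path. This proves the claim.

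Proposition 4.5 now gives the upper bound in (i). Together with Section 3 and $T_\varepsilon^\rho\le\mathcal T_\varepsilon$, this proves both equalities. Corollary 4.4 gives the upper bound in (ii). Finally, $\mathcal T_\varepsilon$ is nonincreasing in $\varepsilon$, and hence finite for all $\varepsilon>0$. □

## 5. Barycenter and shape matching

We return to two objectives of [2], now without prescribing a path. Let $T_\varepsilon(\Omega,\Omega')$ be the infimum of the durations of all motions from $\Omega$ to $\Omega'$.

**Corollary 5.1 (Barycenter matching)** *Let $\Omega$ be strictly pinned and let $\varepsilon\downarrow0$.*

*(i) If $\Omega'\ne\Omega$ is obtained from $\Omega$ by a rotation and a translation, then $T_\varepsilon(\Omega,\Omega')$ is of exact order $\varepsilon^{-1}$.*

*(ii) The minimal time needed to bring the barycenter to another given point, with the final shape left free, is of exact order $\varepsilon^{-1}$ if $\Omega$ is a disc. It is bounded otherwise.*

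*Proof.* Theorem 2.2(ii), applied to a path of rigid motions, gives the upper bounds of order $\varepsilon^{-1}$.

For the lower bounds we may assume $T\le1/\varepsilon$. By (3.2), the perimeter and hence the diameter then stay bounded. So a fixed displacement of the barycenter forces $|\Omega(T)\,\triangle\,\Omega|\ge c$; in (i) this holds by assumption. We have $L(T)=L(0)$ in (i), and $L(T)\ge L(0)$ if $\Omega$ is a disc. Now apply (3.3).

If $\Omega$ is not a disc, consider $h=t\,(2\pi/L-\kappa)$ in the chart at $\Omega$. For small $t\ge0$ this is a strictly pinned path with $dL/dt<0$. Superimpose a translation that brings the barycenter to its target, and apply Theorem 2.2(ii). □

**Corollary 5.2 (Shape matching)** *Let $\Omega_\circ$ be a disc of area $A$ and perimeter $L_\circ$. Let $\Omega_d$ be a strictly pinned shape, not a disc, with perimeter $L_d$ and curvature $\kappa_d>0$. Then, as $\varepsilon\downarrow0$,*
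$$4D\log\frac{L_d}{L_\circ}\le\varepsilon^2\,T_\varepsilon(\Omega_\circ,\Omega_d)\le\frac{4D}{1-\operatorname{osc}\kappa_d/(4P)}\log\frac{L_d}{L_\circ}+o(1),$$
*whereas $T_\varepsilon(\Omega_d,\Omega_\circ)=O(\log(1/\varepsilon))$.*

The two constants differ by a factor less than $2$, and the factor tends to $1$ as $\operatorname{osc}\kappa_d/P\to0$.

*Proof.* The lower bound is (3.2). For the upper bounds, let $\Omega_\sigma$ be the Minkowski combination $\sigma\Omega_d+(1-\sigma)\Omega_\circ$, rescaled to area $A$. This is a smooth path.

For $\sigma>0$, the shape $\Omega_\sigma$ is similar to the outer parallel body of $\Omega_d$ at some distance $t\ge0$. Let $A(t)$ be the area of that body, so that $A'(t)$ is its perimeter. If $r_1<r_2$ are the extreme radii of curvature of $\Omega_d$, then the curvature of $\Omega_\sigma$ has oscillation
$$\frac{(r_2-r_1)\sqrt{A(t)/A}}{(r_1+t)(r_2+t)}.$$
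By Blaschke's rolling theorem [13, Section 3.2], a smooth convex body whose radii of curvature are at least $r_1+t$ contains a disc of that radius. Hence $2A(t)\ge(r_1+t)A'(t)$, and the oscillation decreases in $t$. It follows that $\operatorname{osc}\kappa\le\operatorname{osc}\kappa_d$ along the path.

Let $r_\circ$ be the radius of $\Omega_\circ$. Steiner's formula gives
$$\frac{L_\sigma^2}{A}=4\pi+\frac{\sigma^2\,(L_d^2-4\pi A)}{\sigma^2A+\sigma(1-\sigma)r_\circ L_d+(1-\sigma)^2A}.$$
Differentiation shows that $L'_\sigma\ge c\sigma$. Theorem 2.2(i) and (2.1) now give the first upper bound. Theorem 2.2(ii), applied to the reversed path, gives the second. □

**REMARK 5.3** The lower bound in Corollary 5.2 also holds for the time-discrete scheme of [2] with $\alpha=0$, by the stability argument of Bänsch [4]. Testing [2, (2.1)] with $\mathbf u$ gives
$$\int_{\Gamma^i}\big(\partial_s\mathbf X\cdot\partial_s\mathbf u+\delta t\,|\partial_s\mathbf u|^2\big)\le\frac{\varepsilon^2L^i}{4D}.$$
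Consequently,
$$L^{i+1}\le\frac12\int_{\Gamma^i}\big(1+|\partial_s\mathbf X+\delta t\,\partial_s\mathbf u|^2\big)\le\Big(1+\frac{\varepsilon^2\delta t}{4D}\Big)L^i .$$
This applies to every electrode layout and every control strategy satisfying (1.2).

## 6. Conclusions and future directions

For the inertia-free EWOD model with distributed controls, we determined the leading cost in time of tracking a strictly pinned path near the depinning threshold. The order of this cost is decided by the behavior of the perimeter. The coefficient of $\varepsilon^{-2}$ also sees the curvature, through $\Lambda$, but it does not see the bulk friction.

Several questions remain. Our nearly optimal controls oscillate rapidly in space and time, and we have not estimated how the upper bounds change for a fixed electrode size, a fixed switching rate, or $\alpha>0$. We have not studied the Cauchy problem for a voltage pattern prescribed on the device. The exact coefficient of $\varepsilon^{-1}$ for paths of constant perimeter is open, as is the exact constant in Corollary 5.2.

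## Appendix

**Proposition A.1** *If $r_0$ is small, then (2.3) and (2.4) hold for $h\in\mathcal B$, with $C_N$ independent of $\sigma$ and $h$. The trace and Poincaré constants of $\Omega[h]$ are also bounded independently of $\sigma$ and $h$.*

*Proof.* Fix a cutoff $\chi(m)$, supported in the range of the chart, with $\chi(0)=1$. The map
$$\Psi(s,m)\mapsto\Psi\big(s,m+\chi(m)h(s)\big),$$
extended by the identity, is a diffeomorphism of $\Omega_\sigma$ onto $\Omega[h]$. It is $C^1$-close to the identity and depends continuously on $h$ in $C^1$. Together with the compactness of the path, this proves the last assertion.

After pulling back, the Neumann problem reads
$$\int_{\Omega_\sigma}A_h\nabla\varphi\cdot\nabla z=\int_{\mathbb T}vz\,ds\quad\text{for all test functions }z.$$
Here $A_0=I$, and $h\mapsto A_h$ is continuous from $C^1$ to $L^\infty$.

On a bounded $C^1$ domain, the weak Neumann Laplacian is an isomorphism from $W^{1,4}/\mathbb R$ onto $(W^{1,4/3}/\mathbb R)^*$; see [14]. By a Neumann series, the same holds for the operator with coefficient $A_h$ if $r_0$ is small. Its inverse is uniformly bounded and depends continuously on $h$. The same perturbation argument, applied to nearby values of $\sigma$, makes the bounds uniform along the path.

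Finally, $W^{1,4}(\Omega_\sigma)$ embeds into $C(\overline{\Omega_\sigma})$, and the trace map $W^{1,4/3}(\Omega_\sigma)\to L^1(\mathbb T)$ is compact. This gives (2.3). By compactness, weak-$*$ convergence of $v_n$ implies norm convergence of the right-hand sides, which gives (2.4). □
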